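# THE INTEGRALITY GAP OF NETWORK DESIGN PROBLEMS WITH NODE AND EDGE SURVIVABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case integrality gap of the survivable network model of Grötschel and Monma is determined up to a constant factor. For graphs with $n$ nodes, with parallel edges and arbitrary requirements allowed, and with at most $k\ge1$ failing nodes, it is $\Theta(n/\log(2n/k))$. A single pair of terminals attains this order. For node connectivity requirements in simple graphs, the gap of the stronger set-pair relaxation is shown to be $\Theta(n/\log n)$. This order is attained with only two node types, $0$ and $K$, where $K$ grows linearly with $n$. The examples are built from expanders. The matching upper bounds follow from a theorem on the flows that survive random sampling of a network.

**Key words.** network design, survivability, connectivity, integrality gap, randomized rounding

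## 1. Introduction

A communication network is survivable if it still provides a prescribed level of service after some of its links or switching offices have failed. Minimum-cost survivable networks are commonly computed by cutting plane methods. These methods depend on the lower bound supplied by a linear programming relaxation, so one would like to know how far this bound can be from the true optimum.

Grötschel and Monma (1990) proposed a model that treats both kinds of failure at once. For each pair of offices it asks for a given number of edge-disjoint paths after any $k$ other offices have been removed. For several special cases they showed that many of the natural inequalities define facets, and they recommended these inequalities as a source of lower bounds. When no node may fail, a theorem of Jain (2001) supports the recommendation: the optimum is at most twice the bound.

We determine the worst ratio for every $k\ge1$. On $n$ nodes it has order $n/\log n$ for $k=1$, it keeps this order for all $k\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed, and it is linear in $n$ exactly when $k$ is. We also determine the worst ratio for the standard relaxation of node connectivity problems. Our examples use large connectivity requirements. They limit what can be proved about the general model, but say nothing against its use with requirements at most two.

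In §§2 and 3 we describe the model, review earlier work, and state the two main theorems. Section 4 proves the upper bounds. Section 5 constructs a covering polytope with a large gap, and §§6 and 7 realize it as a face of the two relaxations. Section 8 shows that the examples withstand some standard ways of tightening the relaxations.

## 2. The model

Let $G=(V,E)$ be a loopless graph, possibly with parallel edges, and let $c\in\mathbb R_+^E$ be a cost vector. We write $\delta(W)$ for the set of edges with exactly one end in $W$, and $x(F)$ for $\sum_{e\in F}x_e$. Each pair of distinct nodes $s,t$ has nonnegative integers $r_{st}$, $d_{st}$ and $k_{st}\le|V|-2$. The Grötschel–Monma model minimizes $c^Tx$ over the integral solutions of the following system.

**(2.1)**

- (i) $x(\delta(W))\ge r_{st}$ for all $s,t$ and all $W\subseteq V$ with $s\in W$, $t\notin W$;
- (ii) $x(\delta_{G-Z}(W))\ge d_{st}$ for all $s,t$, all $Z\subseteq V\setminus\{s,t\}$ with $|Z|=k_{st}$, and all $W\subseteq V\setminus Z$ with $s\in W$, $t\notin W$;
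- (iii) $0\le x_e\le1$ for all $e\in E$.

By Menger's theorem, the chosen network must contain $r_{st}$ edge-disjoint $[s,t]$-paths, and $d_{st}$ such paths after the removal of any $k_{st}$ other nodes.

In a simple graph, a demand for $\kappa_{st}$ node-disjoint $[s,t]$-paths is the special case $k_{st}=\kappa_{st}-1$, $d_{st}=1$. For such demands one usually replaces (ii) by the stronger system

$$x(\delta_{G-Z}(W))\ge\kappa_{st}-|Z|,\tag{2.2}$$

where $Z$ now ranges over all subsets of $V\setminus\{s,t\}$ and $W$ is as in (ii). We call (i), (iii) and (2.2) the *set-pair relaxation*; see Frank and Jordán (1995). In the *type model* of §8 of Grötschel and Monma (1990), the nodes have connectivity types, and the requirement of a pair is the smaller of its two types.

If all $k_{st}$ vanish, the integrality gap of (2.1) is at most 2 by Jain (2001). Fleischer, Jain, and Williamson (2006) obtained the same factor for node connectivity requirements at most two. For node connectivity requirements at most $K$, Chuzhoy and Khanna (2008) gave an $O(K^3\log n)$-approximation. Chakraborty, Chuzhoy, and Khanna (2008) showed that the set-pair relaxation can have a gap of order $K^{1/3}$, up to logarithmic factors.

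Less is known about the mixed constraints (ii). Checking them is hard when $k_{st}$ is part of the input; see Remark 3.4 of Grötschel and Monma (1990), and Bonnet and Cabello (2020). For the related problem of keeping one path after $k$ failures among designated edges, Adjiashvili, Hommelsheim, Mühlenthaler, and Schaudt (2020) found the gap $k+1$. Adjiashvili, Stiller, and Zenklusen (2015) introduced models with an explicit list of failure sets, and Chekuri and Jain (2024) proved polylogarithmic gaps for them when each set contains few edges. This does not cover (2.1), where one failing node can remove many edges.

Since (2.1) and (2.2) have $2^{O(n)}$ cut constraints, the randomized rounding of Raghavan and Thompson (1987) bounds both gaps by $O(n)$. We know of no published sublinear bound for arbitrary requirements.

## 3. Integrality gaps

Let $P\subseteq[0,1]^E$ be a polytope containing an integral point. Its *integrality gap* is the least $\alpha\ge1$ such that
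$$\min\{c^Tx\mid x\in P\cap\mathbb Z^E\}\le\alpha\min\{c^Tx\mid x\in P\}\quad\text{for all }c\ge0 .$$
Let $\gamma(n,k)$ be the supremum of the gaps of (2.1) over all feasible instances with at most $n$ nodes and all $k_{st}\le k$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

**THEOREM 3.1.** *For $1\le k\le n-2$,*
$$\gamma(n,k)=\Theta\!\left(\frac n{\log(2n/k)}\right).$$
*The lower bound is attained with $0/1$ costs, $r=0$, and only one nonzero $d_{st}$, in a graph with $O(n^4)$ edges, parallel edges being allowed.*

**THEOREM 3.2.** *The largest integrality gap of the set-pair relaxation on simple graphs with at most $n$ nodes is $\Theta(n/\log n)$. The lower bound is attained in the type model with $0/1$ costs and two types, $0$ and $K=\Theta(n)$.*

When $k$ is proportional to $n$, the lower bound in Theorem 3.1 is elementary.

*Example* 3.3. Let $n\ge4$ and $k'=\min\{k,\lfloor n/2\rfloor-1\}$. Join $s$ to $t$ by $2k'$ node-disjoint paths of length two with unit costs, and put $k_{st}=k'$, $d_{st}=1$. The constant vector $1/k'$ satisfies (2.1) and costs 4. An integral solution must contain $k'+1$ of the paths. So the gap is at least $(k'+1)/2$.

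## 4. Random subnetworks

In this section $(V,A)$ is a digraph with at most $n$ nodes, parallel arcs allowed, and $s,t$ are distinct nodes. A *cut* is a set $W\subseteq V$ with $s\in W$, $t\notin W$, and $\delta^+(W)$ is the set of arcs leaving it.

A union bound over the cuts requires a sampling rate of order $n$. We first show that a much smaller rate preserves one unit of flow.

**LEMMA 4.1.** *Let $y\in\mathbb R_+^A$ satisfy $y(\delta^+(W))\ge1$ for all cuts $W$, and let $\lambda$ be a positive integer. Let each arc $a$ be open, independently, with probability at least $1-e^{-2\lambda y_a}$. Then the probability that there is no open directed path from $s$ to $t$ is at most $\exp(-\tfrac\lambda2e^{-n/\lambda})$.*

*Proof.* Take independent exponential variables $\xi_a^i$ of mean 1, for $a\in A$ and $i=0,\dots,\lambda$. By monotonicity we may assume that $a$ is open exactly when $\xi^0_a\le\lambda y_a$ or $\xi_a^i\le y_a$ for some $i\ge1$.

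We make up to $\lambda$ attempts to walk to $t$. Let $R$ consist of $s$ and the nodes visited before attempt $i$. All nodes of $R$ will be reachable from $s$ by open arcs. The only variables inspected so far will be of the form $\xi_a^j$ with $1\le j<i$, or $\xi_a^0$ with the tail of $a$ in $R$.

Suppose $t\notin R$, and shrink $R$ to one node. There is an acyclic flow $f\le y$ of value 1 from $R$ to $t$. Consider only arcs with $f_a>0$, and let $\tau_v$ be the flow leaving $v$. The attempt proceeds as follows.

- At $R$, select the outgoing arc minimizing $\xi_a^i/f_a$, and traverse it if the minimum is at most 1.
- At a later node $v\ne t$, select the outgoing arc minimizing $\xi_a^0/f_a$, and traverse it if the minimum is at most $\lambda$.

The attempt ends at $t$, or when the selected arc is not traversed. Every traversed arc is open, and no variable is inspected twice.

At $v$, the minimum is exponential with rate $\tau_v$. It is independent of the selected arc, which is $a$ with probability $f_a/\tau_v$. Let $\mathcal P$ be the set of inner nodes of the random path from $R$ to $t$ that follows these transition probabilities without stopping. By flow conservation, $\Pr(v\in\mathcal P)=\tau_v$. Given the past, the attempt reaches $t$ with probability
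$$(1-e^{-1})\,\mathbb E\prod_{v\in\mathcal P}(1-e^{-\lambda\tau_v})\ \ge\ \tfrac12\,\mathbb E\exp\Big(-\sum_{v\in\mathcal P}\frac1{\lambda\tau_v}\Big)\ \ge\ \tfrac12e^{-n/\lambda}.$$
The first inequality uses $1-e^{-u}\ge u/(1+u)\ge e^{-1/u}$, and the second is Jensen's. Thus all attempts fail with probability at most $(1-\frac12e^{-n/\lambda})^\lambda$. ∎

To pass to larger flows we group the nearly minimum cuts into a few families. The description of each family by auxiliary arcs goes back to Picard and Queyranne (1980).

**LEMMA 4.2.** *Let $B\subseteq A$, and let $d,h\ge0$ be integers with $|B\cap\delta^+(W)|\ge d-h$ for all cuts $W$. Then the set of cuts with $|B\cap\delta^+(W)|<d$ is a union of at most $n^{2h}$ families $\mathcal L$ with the following property. There is a set $A_{\mathcal L}\subseteq V\times V$ such that a cut belongs to $\mathcal L$ if and only if no arc of $A_{\mathcal L}$ leaves it.*

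*Proof.* For disjoint sets $X\ni s$ and $Y\ni t$, let $\mu(X,Y)$ be the minimum of $|B\cap\delta^+(W)|$ over $X\subseteq W\subseteq V\setminus Y$. Let $\mathcal L=\mathcal L(X,Y)$ be the family of minimizers. By submodularity it is closed under union and intersection.

Put $(u,v)$ in $A_{\mathcal L}$ if every member of $\mathcal L$ containing $u$ contains $v$. No such arc leaves a member of $\mathcal L$. Conversely, suppose none leaves the cut $W$. For $u\in W$ and $v\notin W$ choose $W_{uv}\in\mathcal L$ containing $u$ but not $v$. Then $W=\bigcup_u\bigcap_vW_{uv}\in\mathcal L$.

Now let $|B\cap\delta^+(W)|<d$, and start with $X=\{s\}$, $Y=\{t\}$. While $W\notin\mathcal L(X,Y)$, take an auxiliary arc $(u,v)$ leaving $W$, add $u$ to $X$, and add $v$ to $Y$. This excludes all previous minimizers but not $W$, so $\mu$ increases and remains below $d$. After fewer than $h$ steps we have $W\in\mathcal L(X,Y)$ and $\mu(X,Y)<d$. At most $n^{2h}$ pairs $(X,Y)$ arise in this way. ∎

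**THEOREM 4.3.** *Let $d$ be a positive integer, let $x\in[0,1]^A$ satisfy $x(\delta^+(W))\ge d$ for all cuts $W$, and let $\theta>0$. Keep each arc $a$, independently, with probability at least $\min\{1,\,8\lceil n/\theta\rceil x_a\}$. Then the probability that the kept arcs do not contain $d$ arc-disjoint directed paths from $s$ to $t$ is at most*
$$2(2n^2)^{4\theta}\exp(-ne^{-2\theta}).$$

*Proof.* Put $\lambda=\lceil n/\theta\rceil$ and $h=\lfloor4n/\lambda\rfloor\le4\theta$. The arcs of $B_0=\{a\mid8\lambda x_a\ge1\}$ are always kept. By monotonicity we may assume that every other arc is kept if it succeeds in at least one of two independent trials, each of probability $4\lambda x_a$.

Let $B$ consist of $B_0$ and the successes of the first trial. Consider a cut $W$ whose deficit $b=d-|B_0\cap\delta^+(W)|$ exceeds $h$. Since $x(\delta^+(W)\setminus B_0)\ge b$, its expected number of successes is some $\mu\ge4\lambda b>16n$. By Chernoff's bound it has fewer than $b$ successes with probability at most $e^{-\mu/8}\le e^{-2n}$. There are at most $2^n$ cuts. So, except with probability $e^{-n}$, the set $B$ satisfies the hypothesis of Lemma 4.2. Fix such a $B$, and call $W$ *deficient* if $|B\cap\delta^+(W)|<d$.

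Let $F\subseteq A\setminus B$ be the successes of the second trial. Form $F'$ by retaining each arc of $F$ independently with probability $\frac12$. (This thinning is a standard device in percolation; see Aizenman et al. (1983).) An arc of $A\setminus B$ lies in $F'$ with probability $2\lambda x_a\ge1-e^{-2\lambda x_a}$.

Take a family $\mathcal L$ from Lemma 4.2. Give the arcs of $A\setminus B$ the weights $x_a$, and call them open if they lie in $F'$. Add the arcs of $A_{\mathcal L}$, with weight 1 and always open. A cut outside $\mathcal L$ is left by an added arc, and a cut $W\in\mathcal L$ has $x(\delta^+(W)\setminus B)\ge d-|B\cap\delta^+(W)|\ge1$. So Lemma 4.1 applies. An open path from $s$ to $t$ leaves every member of $\mathcal L$ by an arc of $F'$. Hence
$$\Pr\big(F'\cap\delta^+(W)=\emptyset\text{ for some deficient }W\big)\le n^{2h}\exp(-\tfrac\lambda2e^{-n/\lambda}).$$

If $B\cup F$ does not contain the $d$ paths, some deficient cut is left by fewer than $h$ arcs of $F$. With probability at least $2^{-h}$ none of these lies in $F'$. So $B\cup F$ fails with probability at most $(2n^2)^h\exp(-\frac\lambda2e^{-n/\lambda})$. Finally, $\frac\lambda2e^{-n/\lambda}\ge\frac n{2\theta}e^{-\theta}\ge ne^{-2\theta}$. Adding the exceptional probability $e^{-n}$ gives the bound. ∎

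*Proof of the upper bound in Theorem* 3.1. Let $x$ satisfy (2.1). Replace every edge $e$ by two opposite arcs of weight $x_e$, and sample them with the probabilities $\min\{1,8\lceil n/\theta\rceil x_e\}$. Buy $e$ if either arc is kept. With probability at least $\frac12$ the cost is at most $32\lceil n/\theta\rceil c^Tx$.

The network is feasible if it meets one flow requirement for each pair in (i), and one for each triple $(s,t,Z)$ in (ii). There are at most $n^2\min\{2^n,(en/k)^k\}$ of these, and Theorem 4.3 applies to each. It suffices to make the total failure probability less than $\frac12$.

With $\theta=1/10$ it is less than $\frac12$ for all large $n$, because $e^{-1/5}>\ln2$. Since $\gamma$ is nondecreasing in $n$, this gives $\gamma(n,k)=O(n)$. That settles the case where $\nu=n/k$ is bounded.

Otherwise take $\theta=\frac14\ln\nu$, so that $ne^{-2\theta}=k\sqrt\nu\ge\sqrt n$. The logarithm of the total failure probability is at most
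$$k\ln(e\nu)+(1+\ln n)\ln(2n^2)-k\sqrt\nu .$$
If $\nu$, and hence $n$, exceeds a suitable constant, each of the first two terms is at most $\frac14k\sqrt\nu$, and the probability is less than $\frac12$. Thus $\gamma(n,k)\le32\lceil4n/\ln\nu\rceil$. ∎

*Proof of the upper bound in Theorem* 3.2. Fix $s,t$. Split every other node $v$ into an arc $(v',v'')$ of weight 1, and put $s'=s''=s$, $t'=t''=t$. Replace each edge $uv$ by arcs $(u'',v')$ and $(v'',u')$ of weight $x_{uv}$.

For a cut $U$ of this digraph let $W=\{v\mid v''\in U\}$ and $Z=\{v\mid v'\in U,\ v''\notin U\}$. The weight leaving $U$ is at least $|Z|+x(\delta_{G-Z}(W))\ge\kappa_{st}$. Arc-disjoint paths in the digraph give node-disjoint paths in $G$.

So there are at most $n^2$ flow requirements in all, including those of (i), each on at most $2n$ nodes. Sample both directions of each edge as before, with $2n$ in place of $n$ and $\theta=\frac14\ln n$. The total failure probability is at most $2n^2(8n^2)^{\ln n}e^{-2\sqrt n}=o(1)$, and the cost is $O(n/\log n)\,c^Tx$ with probability at least $\frac12$. ∎

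## 5. Switching networks

Many long parallel paths are a familiar obstacle to independent rounding; see, for example, Hajiaghayi and Seddighin (2026). They do not by themselves give a gap, since one can buy a single path. We therefore arrange the same edges into parallel paths in many different ways, using only a linear number of extra nodes.

We use the following consequence of the expanders of Margulis (1973) and Gabber and Galil (1981), obtained by taking a fixed power. There is a constant $\Delta$ such that, for every perfect square $w$, there are permutations $\pi_1,\dots,\pi_\Delta$ of $\{1,\dots,w\}$ whose average permutation matrix $\Gamma$ satisfies
$$\|\Gamma-J/w\|\le\tfrac14 .\tag{5.1}$$
Here $J$ is the all-ones matrix and the norm is the spectral norm.

Let $q\ge1$ be an integer, let $w\ge2q$ be a perfect square, and put
$$L=\lceil2\log_2(2w/q)\rceil,\qquad m=wL .$$
Define a simple graph $H$ as follows.

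- For $1\le i\le L$ and $1\le a\le w$ there are two *ports* $p^-(i,a)$ and $p^+(i,a)$, joined by a *priced edge*. Let $E_1$ be the set of these $m$ edges.
- For $i<L$, $a\le w$ and $g\le\Delta$ there is a *switch* $z(i,a,g)$, adjacent to $p^+(i,a)$ and $p^-(i+1,\pi_g(a))$.
- A node $s$ is adjacent to all *entry nodes* $p^-(1,a)$, and a node $t$ is adjacent to all ports $p^+(L,a)$.

Thus $H$ has at most $(\Delta+3)m$ nodes. Here and below, priced edges cost 1. All other edges cost 0 and are called *free*.

A *setting* is a sequence $(g_1,\dots,g_{L-1})\in\{1,\dots,\Delta\}^{L-1}$. It makes the switches $z(i,a,g_i)$ *active* and all others *inactive*. Removing the inactive switches leaves exactly $w$ node-disjoint $[s,t]$-paths, the *routes* of the setting.

Given $m$ settings, let $Y_j$ and $X_j$ be the sets of active and inactive switches of the $j$th. Let $\Pi$ be the set of all $x\in[0,1]^{E_1}$ such that
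$$x(S)\ge1\tag{5.2}$$
whenever $S$ consists of one priced edge from each of $w-q+1$ routes of one of the settings. Give the free edges of $H$ the value 1. Then (5.2) says that, for every $j$, all $[s,t]$-cuts of $H-X_j$ have capacity at least 1 after the removal of any $q-1$ or fewer entry nodes.

**PROPOSITION 5.3.** *The settings can be chosen so that every integral point of $\Pi$ has at least $m/32$ ones. The integrality gap of $\Pi$ for unit costs is then at least $w/64$.*

*Proof.* The incidence vector of $F\subseteq E_1$ lies in $\Pi$ exactly when each setting has at least $q$ *complete* routes, that is, routes whose priced edges all lie in $F$.

Fix $F$ with $|F|<m/32$. We apply the random walk estimate of Ajtai, Komlós, and Szemerédi (1987). Let $P_i$ be the diagonal $0/1$ matrix marking those $a$ for which the priced edge $(i,a)$ lies in $F$. For at least $L/2$ values of $i$ it has at most $w/16$ ones. For these, (5.1) gives
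$$\|P_i\Gamma\|\le\|P_iJ/w\|+\tfrac14\le\tfrac12 .$$
For the others, $\|P_i\Gamma\|\le1$. The expected number of complete routes in a uniformly random setting is therefore
$$\mathbf 1^T(P_L\Gamma)\cdots(P_1\Gamma)\mathbf 1\le w2^{-L/2}\le q/2 .$$
So a random setting has $q$ or more complete routes with probability at most $\frac12$. For $m$ independent settings, the vector of $F$ lies in $\Pi$ with probability at most $2^{-m}$. There are fewer than $2^m$ such sets $F$, so some choice excludes them all.

Since $w-q+1\ge w/2$, the constant vector $2/w$ lies in $\Pi$. It costs $2m/w$. ∎

We fix such settings from now on.

*Remark* 5.4. The graphs in §§6 and 7 have at most $Cm$ nodes, where $C=3\Delta+20$. Given $n$ and $k$, put $\nu=n/k$ and $q=\lfloor k/4\rfloor+1$. Let $w$ be the largest square not exceeding $n/(3C\log_2\nu)$. If $\nu$ is at least a suitable constant $\nu_0$, then
$$w\ge\frac n{12C\log_2\nu}\ge2k\ge2q .$$
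Moreover $2w/q\le8w/k\le\nu$, so $L\le3\log_2\nu$ and $Cm\le n$.

## 6. Node failures

We now realize $\Pi$ with a single pair and $k$ failing nodes. Put $k_2=\lfloor k/4\rfloor$, $k_1=k-k_2$ and $q=k_2+1$. A set of $k_1$ failures will select a setting, and the remaining $k_2$ failures will destroy routes. The inactive switches are too numerous to be removed. Their edges will instead be cancelled in the count of the edges crossing a cut.

We first need $m$ words of length $k_1$, any two of which differ in more than $k_2$ positions. Use an alphabet of size $Q=4(1+\lceil2m/k\rceil)$ and choose words greedily. Each choice excludes at most $2^{k_1}Q^{k_2}$ words. Since $k_1-k_2\ge k/2$, the number obtained is at least
$$Q^{k_1-k_2}2^{-k_1}\ge(Q/4)^{k_1-k_2}\ge(k_1-k_2)\lceil2m/k\rceil\ge m .$$
Introduce a *trigger* node for each pair of a position and a letter. There are at most $8k+8m$ triggers. The words correspond to sets $T_1,\dots,T_m$ of $k_1$ triggers each, and no set of $k$ nodes contains two of them.

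The graph $G$ has the nodes of $H$, the triggers, and *selectors* $v_1,\dots,v_m$. A selector loses its strong attachment to $s$ when all its triggers fail, as the edge nodes do in the reduction of Bonnet and Cabello (2020). Call the triggers and the entry nodes *heavy*, and let $\eta$ be their number. Put
$$y=w(L-1),\qquad M=2\Delta y+(m-1)y+1 .$$
There are $\Delta y$ switches, and $|Y_j|=y$. The edges of $G$ are:

- (a) the edges of $H$;
- (b) two edges from each switch to $s$, and $\Delta-1$ edges to $t$ from each port that is adjacent to a switch;
- (c) for each $j$ and each $z\in Y_j$, one edge $v_jz$ and one edge $zt$;
- (d) for each $j$, $M$ edges $v_jt$, and $2M$ edges from $v_j$ to each node of $T_j$;
- (e) for each heavy node, $2mM$ edges to $s$ and $mM$ edges to $t$.

The only requirement is
$$k_{st}=k,\qquad d_{st}=d=(\eta-k+1)mM .$$
Since $k<4q\le2w\le m$, the graph has at most $(\Delta+20)m$ nodes and $O(m^4)$ edges.

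**PROPOSITION 6.1.** *Let $x\in[0,1]^E$ equal $1$ on all free edges. Then $x$ satisfies* (2.1) *if and only if its restriction to $E_1$ lies in $\Pi$.*

*Proof.* Consider a pair $(Z,W)$ as in (2.1)(ii). Call it *critical for $j$* if

- $Z$ consists of heavy nodes and contains $T_j$;
- all heavy nodes outside $Z$ lie in $W$;
- $v_j$ is the only selector outside $W$.

We first show that all other pairs satisfy their inequality. Through (e), a heavy node outside $Z$ contributes $mM$ to the cut if it lies in $W$, and $2mM$ otherwise. These contributions reach $d$ unless $Z$ consists of heavy nodes and all remaining heavy nodes lie in $W$. In that case they sum to $d-mM$.

In that case, moreover, a selector in $W$ contributes $M$ through (d). A selector $v_j\notin W$ contributes 0 if $T_j\subseteq Z$, and at least $2M$ otherwise. At most one selector contributes 0. So the selectors contribute at least $mM$ unless the pair is critical. For a critical pair, (d) and (e) together contribute exactly $d-M$.

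Now let the pair be critical for $j$, and let $\omega$ be the indicator function of $W$. Write $p\sim z$ if the port $p$ is adjacent to the switch $z$. Each port that is adjacent to a switch has exactly $\Delta-1$ neighbors in $X_j$. Hence the edges (b) contribute
$$2\Delta y-2\sum_{z\in X_j\cup Y_j}\omega(z)+\sum_{z\in X_j}\sum_{p\sim z}\omega(p).$$
The edges (c) contribute $(m-1)y+2\sum_{z\in Y_j}\omega(z)$. Each switch is adjacent to two ports, so the total for (b) and (c) is
$$M-1+\sum_{z\in X_j}\sum_{p\sim z}(\omega(p)-\omega(z)).$$
An edge $pz$ of $H$ with $z\in X_j$ contributes $|\omega(p)-\omega(z)|$. Writing $H'=H-X_j-Z$ and $W'=W\cap V(H')$, we obtain
$$x(\delta_{G-Z}(W))=d-1+x(\delta_{H'}(W'))+2\,\big|\{(p,z)\mid p\sim z,\ p\in W,\ z\in X_j\setminus W\}\big|.\tag{6.2}$$

The set $Z$ contains at most $k_2=q-1$ entry nodes. So if the restriction of $x$ lies in $\Pi$, the right side of (6.2) is at least $d$.

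Conversely, take an inequality (5.2) belonging to setting $j$. Let $Z$ consist of $T_j$ and the entry nodes of the $q-1$ routes that miss $S$. Let $W$ consist of $s$, the nodes preceding the edge of $S$ on each other route, the set $X_j$, the triggers outside $T_j$, and the selectors other than $v_j$. This pair is critical for $j$, and (6.2) equals $d-1+x(S)$. Thus (2.1) implies $x(S)\ge1$. ∎

*Proof of the lower bound in Theorem* 3.1. If $n/k<\nu_0$, use Example 3.3; the case $n=3$ is trivial. Otherwise choose $w$ as in Remark 5.4. Adding free edges to a network preserves feasibility and cost. So by Propositions 5.3 and 6.1 the instance above is feasible and has gap at least $w/64=\Omega(n/\log(n/k))$. ∎

## 7. Node connectivity

For node connectivity we take $q=1$ and let disjoint paths occupy the inactive switches. Padding of this kind is used in the hardness proofs of Kortsarz, Krauthgamer, and Lee (2004), Chakraborty, Chuzhoy, and Khanna (2008), and Lando and Nutov (2009). Replacing one root by $K$ roots follows Laekhanukit (2015).

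Start with $H$ and add nodes $v_1,\dots,v_m$. For every node $u$ that is a switch or one of the $v_j$, add a *partner* $\bar u$ and the edge $u\bar u$. Let $B$ consist of $t$ and all partners, and put $K=|B|$. Add $K$ *roots*, each adjacent to every node of $B$. Finally, join each $v_j$ to

- the node $s$ and every $v_l$ with $l\ne j$;
- every switch $z\in X_j$;
- the partner $\bar z$ of every switch $z\in Y_j$.

The resulting graph $G$ is simple and has at most $(3\Delta+6)m$ nodes. The roots and the nodes $v_j$ get node and edge connectivity type $K$. All other nodes get type 0.

**PROPOSITION 7.1.** *Let $x\in[0,1]^E$ equal $1$ on all free edges. Then $x$ satisfies the set-pair relaxation if and only if its restriction to $E_1$ lies in $\Pi$.*

*Proof.* Suppose $x$ satisfies the relaxation. Fix $j$ and let
$$Z=X_j\cup\{\bar z\mid z\in Y_j\}\cup\{v_l\mid l\ne j\}\cup\{\bar v_j\}.$$
Then $|Z|=K-1$. In $G-Z$ the node $v_j$ is adjacent only to $s$. The roots and the remaining partners are attached to $H-X_j$ only at $t$. So the edge set of any $[s,t]$-cut of $H-X_j$ is also that of a cut of $G-Z$ separating $v_j$ from the roots. By (2.2) its capacity is at least 1, which gives (5.2).

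Conversely, suppose (5.2) holds. Between $v_j$ and a root $\rho$ there are $K-1$ free paths:
$$v_jz\bar z\rho\ \ (z\in X_j),\qquad v_j\bar z\rho\ \ (z\in Y_j),\qquad v_jv_l\bar v_l\rho\ \ (l\ne j),\qquad v_j\bar v_j\rho .$$
In addition, $H-X_j$ together with the edges $v_js$ and $t\rho$ carries a unit flow. These $K$ subgraphs share only $v_j$ and $\rho$. If $(Z,W)$ separates $v_j$ from $\rho$, at least $K-|Z|$ of them avoid $Z$, and each of those contributes at least 1. This proves (2.2) for $v_j$ and $\rho$.

Two roots are joined by $K$ free node-disjoint paths through $B$. If $(Z,W)$ separates $v_j$ from $v_l$ and $|Z|<K$, then some root lies outside $Z$ and is separated from one of them, so the inequality has already been proved. The inequalities (i) are the case $Z=\emptyset$. ∎

*Proof of the lower bound in Theorem* 3.2. We may assume $n\ge\nu_0$. Choose $w$ as in Remark 5.4 with $k=1$. Then $w=\Theta(n/\log n)$ and $K=\Theta(m)=\Theta(n)$. By Propositions 5.3 and 7.1 the gap is at least $w/64$. ∎

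## 8. Tighter relaxations

Grötschel and Monma strengthen their node connectivity models by *node partition inequalities*. For types 0 and $K$ these read
$$\tfrac12\sum_{i=1}^px(\delta_{G-Z}(V_i))\ge p-1,\tag{8.1}$$
where $|Z|=K-1$ and $V_1,\dots,V_p$ is a partition of $V\setminus Z$. To ensure validity we require every class to contain a node of type $K$.

**PROPOSITION 8.2.** *The example of §7 retains a gap of at least $w/64$ when all inequalities* (8.1) *are added.*

*Proof.* Let $x$ be $2/w$ on priced edges and 1 on free edges. Merge classes joined by a free edge until no such classes remain, leaving $p'$ classes. The free edges contribute at least $p-p'$ to (8.1), which suffices if $p'=1$.

If $p'\ge2$, only priced edges leave a merged class in $G-Z$. By Proposition 7.1, the inequalities (2.2) hold already with the value $1/w$ on priced edges. So each merged class has cut value at least 2 under $x$, and the priced edges contribute at least $p'$. ∎

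Level $\ell$ of the hierarchy of Sherali and Adams (1990) multiplies each inequality by up to $\ell$ factors $x_e$ or $1-x_e$. It then replaces $x_e^2$ by $x_e$, linearizes, and projects to the original variables.

**PROPOSITION 8.3.** *The examples of §§6 and 7 retain a gap of at least $w/128$ at every level $\ell\le w/4$ of this hierarchy, applied to* (2.1) *and to the set-pair relaxation, respectively.*

*Proof.* We use the standard product distribution. Take every free edge, take each priced edge independently with probability $4/w$, and give each linearized monomial its expectation.

A product of at most $\ell$ factors is the indicator of an event fixing at most $\ell$ edges. If this event has positive probability, consider the conditional mean of the incidence vector. It equals 1 on the free edges. Each set $S$ in (5.2) has at least $w-q+1-\ell\ge w/4$ unfixed edges, so the conditional mean satisfies (5.2). By Proposition 6.1 or 7.1 it satisfies the whole relaxation. Hence every multiplied inequality holds in expectation. The resulting point costs $4m/w$, whereas the integral optimum is at least $m/32$. ∎

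Two restrictions of Theorem 3.1 are not settled here. The example of §6 uses parallel edges, and we do not know the order of the gap of (2.1) on simple graphs for small $k$. It also uses a large value of $d_{st}$, and we have not determined how the gap depends on the largest requirement.

## References

D. Adjiashvili, F. Hommelsheim, M. Mühlenthaler, and O. Schaudt (2020), *Fault-tolerant edge-disjoint paths—beyond uniform faults*, arXiv:2009.05382.

D. Adjiashvili, S. Stiller, and R. Zenklusen (2015), *Bulk-robust combinatorial optimization*, Math. Programming, 149.

M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo (1983), *On a sharp transition from area law to perimeter law in a system of random surfaces*, Comm. Math. Phys., 92.

M. Ajtai, J. Komlós, and E. Szemerédi (1987), *Deterministic simulation in LOGSPACE*, Proc. 19th STOC.

É. Bonnet and S. Cabello (2020), *The complexity of mixed-connectivity*, arXiv:2010.04799.

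T. Chakraborty, J. Chuzhoy, and S. Khanna (2008), *Network design for vertex connectivity*, Proc. 40th STOC.

C. Chekuri and R. Jain (2024), *Approximation algorithms for network design in non-uniform fault models*, arXiv:2403.15547.

J. Chuzhoy and S. Khanna (2008), *An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design*, arXiv:0812.4442.

L. Fleischer, K. Jain, and D. P. Williamson (2006), *Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems*, J. Comput. System Sci., 72.

A. Frank and T. Jordán (1995), *Minimal edge-coverings of pairs of sets*, J. Combin. Theory Ser. B, 65.

O. Gabber and Z. Galil (1981), *Explicit constructions of linear-sized superconcentrators*, J. Comput. System Sci., 22.

M. Grötschel and C. L. Monma (1990), *Integer polyhedra arising from certain network design problems with connectivity constraints*, SIAM J. Discrete Math., 3.

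M. Hajiaghayi and S. Seddighin (2026), *Online survivable network design with arbitrarily small connectivity loss*, arXiv:2611.16521.

K. Jain (2001), *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21.

G. Kortsarz, R. Krauthgamer, and J. R. Lee (2004), *Hardness of approximation for vertex-connectivity network design problems*, SIAM J. Comput., 33.

B. Laekhanukit (2015), *An improved approximation algorithm for the minimum cost subset $k$-connected subgraph problem*, Algorithmica, 72.

Y. Lando and Z. Nutov (2009), *Inapproximability of survivable networks*, Theoret. Comput. Sci., 410.

G. A. Margulis (1973), *Explicit constructions of expanders*, Problemy Peredachi Informatsii, 9.

J.-C. Picard and M. Queyranne (1980), *On the structure of all minimum cuts in a network and applications*, Math. Programming Stud., 13.

P. Raghavan and C. D. Thompson (1987), *Randomized rounding: a technique for provably good algorithms and algorithmic proofs*, Combinatorica, 7.

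H. D. Sherali and W. P. Adams (1990), *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3.
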